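\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{An Elementary Proof of Ergodic Convergence of Kullback--Leibler
Mirror-Prox to Mean-Field Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar, Ekren, Vy, and Zhang proved that, for a monotone static mean field
game on a compact state space, the mesh-refined averages of Kullback--Leibler
Mirror-Prox accumulate only at equilibria. They also bounded the Minty residual
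in terms of the mesh size and the iteration count. We give a short,
self-contained proof of both statements. The inequality $e^t\le1+t+t^2$ for
$|t|\le1$ shows that a state whose cost is below the population average gains
mass exponentially. The residual bound follows because no state can carry mass
greater than one. The proof needs neither a three-point identity nor a
discretization of the comparison measure. It covers the whole original range of
stepsizes and lowers the mesh error from $(2L_m+L_x)h$ to the optimal $L_xh$,
where $L_m$ and $L_x$ are the Lipschitz constants of the cost in the measure and
in the state.
\end{abstract}

\section{Introduction}

Mean field games \cite{LL,HMC} model large populations in which each agent
reacts to the distribution of the others. In the static version, an agent picks
one point $x$ of a compact set $\Omega\subset\mathbb R^d$ and pays $J(\mu,x)$,
where $\mu\in\cP(\Omega)$ is the distribution of all choices. A mean field
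equilibrium (MFE) is a measure $\mu^*$ carried by the minimizers of
$J(\mu^*,\cdot)$. For monotone and continuous costs, the equilibria are the
solutions of the Minty variational inequality (MVI)
\begin{equation}\label{eq:MVI}
    \langle J(\eta,\cdot),\mu^*-\eta\rangle\le0
    \qquad\forall\eta\in\cP(\Omega).
\end{equation}

Bayraktar, Ekren, Vy, and Zhang \cite{BEVZ} solve \eqref{eq:MVI} by running an
entropic extragradient scheme, KL Mirror-Prox, on a finite mesh of size $h$.
Their main result concerns the average $\bar\nu_{K,h}$ of the first $K$
predictors and has two parts. First, if the mesh is refined and $K$ grows fast
enough, every weak limit point of these averages solves \eqref{eq:MVI}
\cite[Theorem~3.1]{BEVZ}. Second, if $J$ is also Lipschitz in the state, then
\begin{equation}\label{eq:original}
    \langle J(\eta,\cdot),\bar\nu_{K,h}-\eta\rangle
    \le\frac{\log(1/m_h)}{\lambda K}+(2L_m+L_x)h
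    \qquad\forall\eta\in\cP(\Omega),
\end{equation}
where $\lambda$ is the stepsize and $m_h$ is the smallest initial weight
\cite[Theorem~3.2]{BEVZ}.

\paragraph{Contributions.}
We reprove both parts under the same hypotheses, with two simplifications.

The first concerns a single iteration. The existing argument establishes a
three-point identity for relative entropy and applies it to both half-steps.
This leaves a cross term in the current iterate, the predictor, and the next
iterate, which is absorbed using H\"older's inequality, two applications of
Pinsker's inequality, and Young's inequality. We instead bound the normalizing
constant of the corrector, in the single line \eqref{eq:key}. That estimate
involves only the current iterate and the predictor, so no cross term arises.
Its ingredients are two scalar inequalities and Cauchy--Schwarz.

The second concerns the passage from the mesh to $\Omega$. In \cite{BEVZ},
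monotonicity is applied on the mesh, so the comparison measure $\eta$ has to be
projected, including inside $J(\eta,\cdot)$. The projection is then undone by a
separate argument for each theorem. We move individual points to the mesh and
apply monotonicity last. One estimate then gives both theorems, and the term
$2L_mh$ in \eqref{eq:original} disappears.

The results of \cite{BEVZ} on strongly monotone costs and on equilibrium
selection are separate theorems, which we do not revisit.

\subsection{Related Work}

Two lines of work bear on our argument: the Bregman analysis that it replaces,
and the analysis of exponential weights from which it borrows.

\paragraph{Bregman analyses of Mirror-Prox.}
Mirror-Prox is Nemirovski's extension \cite{Nem} of the extragradient method of
Korpelevich \cite{Kor}. Entropic versions on spaces of measures appear in Hsieh,
Liu, and Cevher \cite{HLC}, and dynamic mean field games are treated in
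\cite{BEVZ2}. The shortest earlier analysis known to us is that of Cohen,
Sidford, and Tian \cite[Proposition~1 and Lemma~1]{CST}. For the entropy, it has
the same ingredients as the one-step argument of \cite{BEVZ}, with Pinsker's
inequality supplying strong convexity, and it does not address the mesh. The
Bregman method applies to general mirror maps, whereas ours is specific to
exponential updates. Our Lemma~\ref{lem:growth} is the usual one-step estimate
\cite[Lemma~3.2]{BEVZ} tested against a Dirac mass, with the dissipation terms
dropped. What we add is its direct proof.

\paragraph{Exponential weights and replicator dynamics.}
Bounding a normalizing constant and comparing it with a single weight is the
classical method for exponential weights \cite{FS,CBL}. In continuous time, the
corresponding regret bound comes from integrating the logarithm of one weight
along the replicator dynamics \cite{Sorin,HSV}. We follow this pattern. For
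optimistic updates, related potential arguments are given by Steinhardt and
Liang \cite{SL} and, in zero-sum games, by Lazarsfeld et al.\ \cite{LBPVW}.
Soleymani and Piliouras \cite{SP} control prediction errors by the Hellinger
distance in their analysis of a regret-matching rule. The comparison of relative
entropy, Hellinger distance, and total variation in \eqref{eq:gain} is a
classical weak form of Pinsker's inequality \cite[Section~2.4]{Tsy}, and we
include its two-line proof.

\paragraph{Organization of the paper.}
Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:ergodic} states
the assumptions and the results, all of which are proved in
Appendix~\ref{app:proofs}.

\paragraph{Notation.}
We write $\cP(\Omega)$ for the Borel probability measures on $\Omega$ and
$\langle f,\xi\rangle:=\int f\,d\xi$. Relative entropy is denoted by $\KL$, the
$1$-Wasserstein distance by $W_1$, and weak convergence by $\Rightarrow$. For
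compact $\Omega$, the metric $W_1$ induces the weak topology and makes
$\cP(\Omega)$ compact. A measure on a finite set is identified with its weights
$\mu(x):=\mu(\{x\})$.

\section{KL Mirror-Prox on a Finite Mesh}\label{sec:algo}

For $h>0$, fix a finite set $X_h\subseteq\Omega$ and a map $Q_h:\Omega\to X_h$
with $|Q_h(x)-x|\le h$ for all $x\in\Omega$. Fix also a stepsize $\lambda>0$
and an initial measure $\mu_{0,h}\in\cP(X_h)$ with
\[
    m_h:=\min_{x\in X_h}\mu_{0,h}(x)>0.
\]
We omit the index $h$ from the iterates. The predictor $\nu_k$ and the corrector
$\mu_{k+1}$ minimize
$\eta\mapsto\lambda\langle\varphi,\eta\rangle+\KL(\eta\|\mu_k)$ for
$\varphi=J(\mu_k,\cdot)$ and $\varphi=J(\nu_k,\cdot)$, respectively. Up to an
additive constant, this objective is $\KL(\eta\|\zeta)$, where $\zeta$ is the
probability measure proportional to $e^{-\lambda\varphi}\mu_k$. The iterates are
therefore the strictly positive probability vectors
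\begin{equation}\label{eq:iteration}
    \nu_k(x)\propto\mu_k(x)e^{-\lambda J(\mu_k,x)},
    \qquad
    \mu_{k+1}(x)\propto\mu_k(x)e^{-\lambda J(\nu_k,x)},
    \qquad x\in X_h.
\end{equation}
After $K\ge1$ iterations, the output is
\[
    \bar\nu_{K,h}:=\frac1K\sum_{k=0}^{K-1}\nu_k.
\]

\section{Ergodic Convergence for Monotone Costs}\label{sec:ergodic}

We first bound the growth of one weight in one iteration. Summing this bound
gives a Minty estimate on all of $\cP(\Omega)$, from which the two theorems
follow. The assumptions are those of \cite{BEVZ}, and the first is in force
throughout.

\begin{assumption}[Standing assumption]\label{ass:standing}
The set $\Omega\subset\mathbb R^d$ is nonempty and compact, with diameter
$D_\Omega$, and each function $J(\mu,\cdot)$ is continuous on $\Omega$.
\end{assumption}

\begin{assumption}[Lasry--Lions monotonicity]\label{ass:mono}
All $\mu,\nu\in\cP(\Omega)$ satisfy
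\[
    \langle J(\mu,\cdot)-J(\nu,\cdot),\mu-\nu\rangle\ge0.
\]
\end{assumption}

\begin{assumption}[$W_1$-Lipschitz continuity]\label{ass:lip}
For some $L_m>0$ and all $\mu,\nu\in\cP(\Omega)$,
\[
    \|J(\mu,\cdot)-J(\nu,\cdot)\|_\infty\le L_mW_1(\mu,\nu).
\]
\end{assumption}

The stepsize does not depend on $h$ and is required to satisfy
\begin{equation}\label{eq:step}
    \lambda L_mD_\Omega\le1.
\end{equation}
This is the condition of \cite{BEVZ} with the endpoint included.

\subsection{The one-step growth estimate}

Under the replicator dynamics, the logarithmic growth rate of a weight equals
the average cost minus the cost of that state. KL Mirror-Prox retains this
relation as an inequality, with no error term.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass:lip} and condition \eqref{eq:step}, for all $k\ge0$
and $x\in X_h$,
\[
    \log\frac{\mu_{k+1}(x)}{\mu_k(x)}
    \ge\lambda\bigl[\langle J(\nu_k,\cdot),\nu_k\rangle-J(\nu_k,x)\bigr].
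\]
\end{lemma}

\subsection{A Minty estimate on the whole state space}

The effect of moving a point to the mesh is measured by the spatial modulus of
continuity
\[
    \omega(h):=\sup\bigl\{|J(\rho,x)-J(\rho,y)|:
    \rho\in\cP(\Omega),\ x,y\in\Omega,\ |x-y|\le h\bigr\}.
\]

\begin{lemma}\label{lem:minty}
Under Assumptions~\ref{ass:mono} and~\ref{ass:lip} and condition
\eqref{eq:step}, for all $h>0$ and $K\ge1$,
\[
    \langle J(\eta,\cdot),\bar\nu_{K,h}-\eta\rangle
    \le\frac{\log(1/m_h)}{\lambda K}+\omega(h)
    \qquad\forall\eta\in\cP(\Omega).
\]
\end{lemma}

\subsection{Mesh refinement and finite-iteration bounds}

The assumptions already force $\omega(h)\to0$ as $h\downarrow0$. This yields
\cite[Theorem~3.1]{BEVZ}.

\begin{thm}\label{thm:limit}
Let Assumptions~\ref{ass:mono} and~\ref{ass:lip} and condition \eqref{eq:step}
hold, and let the integers $K_h\ge1$ satisfy $\log(1/m_h)/K_h\to0$ as
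$h\downarrow0$. If $h_j\downarrow0$ and
$\bar\nu_{K_{h_j},h_j}\Rightarrow\bar\nu$, then
\[
    \langle J(\eta,\cdot),\bar\nu-\eta\rangle\le0
    \qquad\forall\eta\in\cP(\Omega).
\]
\end{thm}

A linear bound on $\omega$ yields \cite[Theorem~3.2]{BEVZ} with a smaller
constant.

\begin{assumption}[Spatial Lipschitz continuity]\label{ass:space}
For some $L_x>0$, every function $J(\rho,\cdot)$, $\rho\in\cP(\Omega)$, is
$L_x$-Lipschitz on $\Omega$.
\end{assumption}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{ass:mono}, \ref{ass:lip}, and~\ref{ass:space} and condition
\eqref{eq:step} hold. Then, for all $h>0$ and $K\ge1$,
\[
    \langle J(\eta,\cdot),\bar\nu_{K,h}-\eta\rangle
    \le\varepsilon_{K,h}:=\frac{\log(1/m_h)}{\lambda K}+L_xh
    \qquad\forall\eta\in\cP(\Omega).
\]
In particular, \eqref{eq:original} holds.
\end{thm}

\begin{rmk}
The term $L_xh$ cannot be lowered. Take $\Omega=[0,1]$, $J(\mu,x)=L_xx$,
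$h\le1$, and a mesh whose smallest point is $h$. For $\eta=\delta_0$, every
$\nu\in\cP(X_h)$ satisfies $\langle J(\eta,\cdot),\nu-\eta\rangle\ge L_xh$.
\end{rmk}

\subsection{Exact and approximate equilibria}

A measure $\mu$ is a $\delta$-MFE if
$\langle J(\mu,\cdot),\mu\rangle\le\min_{x\in\Omega}J(\mu,x)+\delta$. For
completeness, we translate the two theorems into equilibrium statements. This
step is Minty's mixture argument \cite{Minty}, in the quantitative form used in
\cite{BLSS} and \cite[Subsection~3.4]{BEVZ}.

\begin{corollary}\label{cor:MFE}
Every limit $\bar\nu$ in Theorem~\ref{thm:limit} is an MFE. In the setting of
Theorem~\ref{thm:rate}, if $\varepsilon_{K,h}\le2L_mD_\Omega$, then
$\bar\nu_{K,h}$ is a $\delta$-MFE with
$\delta=2\sqrt{2L_mD_\Omega\,\varepsilon_{K,h}}$.
\end{corollary}

\appendix

\section{Proofs of Section~\ref{sec:ergodic}}\label{app:proofs}

We use $1+t\le e^t$ for all real $t$, and $e^t\le1+t+t^2$ for $|t|\le1$. The
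latter holds because $\sum_{n\ge2}1/n!<1$.

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
All functions and sums are taken on $X_h$. Write $\mu=\mu_k$, $\nu=\nu_k$, and
$\tau:=\frac12\sum|\mu-\nu|\le1$. By \eqref{eq:iteration}, the function
$f:=\log(\mu/\nu)$ equals $\lambda J(\mu,\cdot)+c$ for some constant $c$. Put
$g:=\lambda J(\nu,\cdot)+c$.

One can transport $\mu$ to $\nu$ by moving only a mass $\tau$, so
$W_1(\mu,\nu)\le D_\Omega\tau$. Assumption~\ref{ass:lip} and \eqref{eq:step}
then give
\begin{equation}\label{eq:error}
    |f-g|\le\tau\le1.
\end{equation}
Next, let $H:=\bigl(\sum(\sqrt\mu-\sqrt\nu)^2\bigr)^{1/2}$. By Cauchy--Schwarz,
$2\tau=\sum|\sqrt\mu-\sqrt\nu|\,(\sqrt\mu+\sqrt\nu)\le2H$. Since
$\log s=2\log\sqrt s\le2(\sqrt s-1)$, it follows that
\begin{equation}\label{eq:gain}
    \langle f,\nu\rangle\le2\sum\sqrt{\mu\nu}-2=-H^2\le-\tau^2.
\end{equation}
Using $\mu=e^f\nu$, then \eqref{eq:error}, then \eqref{eq:gain}, we obtain
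\begin{equation}\label{eq:key}
    \langle e^{-g},\mu\rangle
    =\langle e^{f-g},\nu\rangle
    \le1+\langle f-g,\nu\rangle+\tau^2
    \le1-\langle g,\nu\rangle
    \le e^{-\langle g,\nu\rangle}.
\end{equation}
Hence
$\mu_{k+1}/\mu_k=e^{-g}/\langle e^{-g},\mu\rangle\ge e^{\langle g,\nu\rangle-g}$.
The constant $c$ cancels in the exponent, and taking logarithms gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:minty}}

\begin{proof}
Let $x\in\Omega$ and $y:=Q_h(x)$, so that $J(\nu_k,y)\le J(\nu_k,x)+\omega(h)$
for every $k$. Sum Lemma~\ref{lem:growth} at the point $y$ over
$k=0,\dots,K-1$. Since $\mu_K(y)\le1$ and $\mu_0(y)\ge m_h$,
\[
    \frac1K\sum_{k=0}^{K-1}
    \bigl[\langle J(\nu_k,\cdot),\nu_k\rangle-J(\nu_k,x)\bigr]
    \le\frac1{\lambda K}\log\frac{\mu_K(y)}{\mu_0(y)}+\omega(h)
    \le\frac{\log(1/m_h)}{\lambda K}+\omega(h).
\]
The last bound does not depend on $x$, so we may integrate against any
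$\eta\in\cP(\Omega)$. Together with Assumption~\ref{ass:mono}, this gives
\[
    \langle J(\eta,\cdot),\bar\nu_{K,h}-\eta\rangle
    \le\frac1K\sum_{k=0}^{K-1}\langle J(\nu_k,\cdot),\nu_k-\eta\rangle
    \le\frac{\log(1/m_h)}{\lambda K}+\omega(h).
    \qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The bound
\[
    |J(\rho,y)-J(\sigma,x)|\le L_mW_1(\rho,\sigma)+|J(\sigma,y)-J(\sigma,x)|
\]
shows that $J$ is continuous at each point $(\sigma,x)$ of the compact metric
space $\cP(\Omega)\times\Omega$. It is therefore uniformly continuous, and
$\omega(h)\to0$ as $h\downarrow0$. Now fix $\eta$ and apply
Lemma~\ref{lem:minty} with $h=h_j$ and $K=K_{h_j}$. The right-hand side tends to
zero. The left-hand side tends to $\langle J(\eta,\cdot),\bar\nu-\eta\rangle$,
because $J(\eta,\cdot)$ is continuous.
\end{proof}

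\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Assumption~\ref{ass:space} gives $\omega(h)\le L_xh$ in Lemma~\ref{lem:minty}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:MFE}}

\begin{proof}
Suppose that $0\le\varepsilon\le2L_mD_\Omega$ and that
$\langle J(\eta,\cdot),\mu-\eta\rangle\le\varepsilon$ for all
$\eta\in\cP(\Omega)$. Let $x$ minimize $J(\mu,\cdot)$, and take
$\eta=(1-t)\mu+t\delta_x$ with $t\in(0,1]$. Then $\mu-\eta=t(\mu-\delta_x)$ and
$W_1(\mu,\eta)\le tD_\Omega$. By Assumption~\ref{ass:lip},
\[
    \langle J(\mu,\cdot),\mu\rangle-\min_\Omega J(\mu,\cdot)
    \le\langle J(\eta,\cdot),\mu-\delta_x\rangle+2L_mD_\Omega t
    \le\frac\varepsilon t+2L_mD_\Omega t.
\]
If $\varepsilon=0$, letting $t\downarrow0$ shows that $\mu$ is carried by the
minimizers of $J(\mu,\cdot)$. If $\varepsilon>0$, the choice
$t=\sqrt{\varepsilon/(2L_mD_\Omega)}$ gives the bound
$2\sqrt{2L_mD_\Omega\,\varepsilon}$. Apply this with
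$(\mu,\varepsilon)=(\bar\nu,0)$ and with
$(\mu,\varepsilon)=(\bar\nu_{K,h},\varepsilon_{K,h})$.
\end{proof}

\end{document}
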